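# On the Strength of Rank-1 Cuts for the Fixed-Charge Constraints of Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

### ■ Abstract ■

We study how much general-purpose cutting planes strengthen the standard relaxation of metric capacitated facility location with splittable demands, whose integrality gap is unbounded. For arbitrary capacities and opening costs, one round of split cuts reduces the gap to $O(\log n)$ on $n$ locations, and to a constant on planar and fixed-dimensional Euclidean metrics. The logarithm is optimal, even after $n^{1/3}$ rounds of split cuts on the opening variables. We then show that no small linear program has a comparable effect. For $N$ facilities of equal capacity and unit demands, every extended formulation whose constraints do not depend on the costs needs $2^{\Omega(N)}$ inequalities to guarantee a constant gap. At polynomial size, its worst-case gap is $\Omega((N/\log N)^{1/3})$. These two bounds are unconditional and hold already on two locations.

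Keyword : Chvatal-Gomory Inequality, Split Cut, Capacitated Facility Location, Integrality Gap, Extended Formulation

## 1. Introduction

Location and network design models are built from fixed-charge constraints $\sum_j a_jx_j\le by$, and their LP relaxations are often weak. Park and Lee [24] showed that the rank-1 Chvatal-Gomory (C-G) inequalities of one such constraint can be separated in pseudo-polynomial time, and proposed location-allocation problems as an application. Maggiorano et al. [23] recently developed the computational side for knapsack constraints. These studies leave open what a round of cuts can guarantee for a whole location model, and whether a small LP could give the same guarantee.

We answer both questions for metric capacitated facility location (CFL). Let $F$ be a set of facilities with positive integer capacities $b_i$, and let $C$ be a set of clients with positive integer demands $a_j$. The standard relaxation $P$ is defined by

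$$\sum_{i\in F}x_{ij}=1,\qquad \sum_{j\in C}a_jx_{ij}\le b_iy_i,\qquad 0\le x_{ij}\le y_i\le 1. \tag{1}$$

A feasible solution is a point of $P$ with binary $y$. Given opening costs $f_i\ge0$ and a metric $d$ on $V=F\cup C$, we minimize $f(y)+c(x)$, where

$$f(y)=\sum_i f_iy_i,\qquad c(x)=\sum_{i,j}a_jd(i,j)x_{ij}.$$

Several elements of $V$ may share a location. Demands may be split, but for unit demands the optimum OPT is attained with binary $x$. The *gap* of a relaxation is the ratio of OPT to the bound it gives.

The gap of $P$ is unbounded. Take three facilities of capacity $b$. Put a free one, one of cost 1, and $b+1$ unit clients at one location, and put the third, also free, at distance 1. Then OPT is 1 and the LP value is $1/b$. No valid inequality in $y$ alone helps here. Neither do cuts from a single fixed-charge constraint, since for unit demands (1) already describes the convex hull of each of them.

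Local search approximates unit-demand CFL within a constant [4], but strong relaxations have been hard to find. Kolliopoulos and Moysoglou [20] showed that the gap survives linearly many levels of the Sherali-Adams hierarchy, as well as the flow cover and submodular inequalities of Aardal et al. [1]. They also proved an exponential size bound for a restricted class of extended formulations, the mixed product relaxations [21]. To our knowledge, the case of general extended formulations has remained open. An, Singh and Svensson [3] obtained a constant gap with a specially designed system of exponentially many multicommodity flow conditions, and Kao [18] improved the constant.

This paper considers split cuts [11], the mixed integer counterpart of the C-G inequalities. A *split cut* is an inequality valid for both $P\cap\{\pi y\le\pi_0\}$ and $P\cap\{\pi y\ge\pi_0+1\}$, where $\pi$ and $\pi_0$ are integral. Adding all of them gives the split closure $P^1$, which equals the mixed integer rounding closure (see [12]). Repeating the operation gives $P^2,P^3,\dots$

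In section 2, we show that the gap of $P^1$ is $O(\log n)$ on $n$ locations, and constant on planar and fixed-dimensional Euclidean metrics. In section 3, we show that the gap of $P^t$ can be $\Omega(\log n)$ for all $t\le n^{1/3}$. In section 4, we show that every linear relaxation with cost-independent constraints, whatever additional variables it uses, needs exponential size to guarantee a constant gap. Section 5 contains concluding remarks.

## 2. Analysis of the First Split Closure

We write $a(J)=\sum_{j\in J}a_j$, and similarly for other vectors. For $J\subseteq C$ and disjoint $A,B\subseteq F$ with $r=a(J)-b(A)>0$, consider

$$\sum_{i\notin A\cup B}\ \sum_{j\in J}a_jx_{ij}+r\,y(B)\ \ge\ r. \tag{2}$$

These inequalities are of the knapsack cover type [9]. For a single client they were used by Carnes and Shmoys [8].

**Lemma 1 :** *The inequality (2) is a split cut for $P$.*

**Proof :** It clearly holds if $y(B)\ge1$. If $y(B)\le0$, then $B$ serves no demand and $A$ serves at most $b(A)$. The other facilities therefore serve at least $r$ units of the demand of $J$. **QED.**

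Let $\lambda\ge0$ be a number with the following property. For every $\Delta>0$ there is a random partition of $V$ into parts of diameter at most $\Delta$ that separates each pair $p,q$ with probability at most $\lambda d(p,q)/\Delta$. It is known that one can take

- $\lambda=O(\log n)$ for any metric on $n$ locations [5];
- $\lambda=O(\sqrt k)$ in $k$-dimensional Euclidean space [10];
- $\lambda=O(1)$ for bounded doubling dimension [16], and for shortest-path metrics of planar graphs or graphs excluding a fixed minor [19].

We need partitions whose scale varies from place to place, an idea used by Lee and Naor [22]. Let $\Phi$ be the set of functions $\varphi:V\to R_+$ with $|\varphi(p)-\varphi(q)|\le d(p,q)$ for all $p,q$.

**Lemma 2 :** *For every $\varphi\in\Phi$, there is a random partition of $\{p:\varphi(p)>0\}$ such that every part $U$ has diameter at most $\frac12\min_U\varphi$, and for all $p,q$ with $\varphi(p)>0$,*

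$$\varphi(p)\Pr[\,q\text{ is not in the part of }p\,]\le(2+8\lambda)\,d(p,q).$$

**Proof :** Choose $\theta$ uniformly in $[0,1)$ and form the bands $\{2^{k+\theta}\le\varphi<2^{k+1+\theta}\}$ for integers $k$. Refine band $k$ by an independent random partition with $\Delta=2^{k-1}$. This gives the diameter bound.

Let $u=\varphi(q)/\varphi(p)$. The point $q$ is outside the band of $p$ with probability $\min\{1,|\log_2u|\}\le2|1-u|$, which contributes at most $2d(p,q)$. If both points are in band $k$, then $\varphi(p)\le8\Delta$, so the refinement contributes at most $8\lambda d(p,q)$. **QED.**

Fix $(x,y)\in P$ satisfying all inequalities (2). As in [3], we open the facilities with large $y_i$ and construct a residual problem for the others. Let $I=\{i:y_i\ge1/16\}$ and $S=F\setminus I$.

For $z\in R_+^{V\times S}$, put $R_p=\sum_{i\in S}z_{pi}$ and $d(z)=\sum_{p,i}d(p,i)z_{pi}$. Let $Z$ be the polytope of those $z$ with

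$$\sum_{p\in V}z_{pi}\le4b_iy_i,\qquad z_{pi}\le2y_iR_p\qquad(p\in V,\ i\in S). \tag{3}$$

Let $T(z)$ be the minimum cost of transporting all demand to sinks of capacity $b_i$ at each $i\in I$ and of capacity $R_p$ at each $p\in V$. We set $T(z)=\infty$ if this is impossible.

**Lemma 3 :** *There exists $z\in Z$ with $T(z)+d(z)\le(6+16\lambda)\,c(x)$.*

**Proof :** By duality for the transshipment problem, $T(z)+d(z)=\sup_{\varphi\in\Phi}L(z,\varphi)$, where

$$L(z,\varphi)=\sum_{j\in C}a_j\varphi(j)-\sum_{i\in I}b_i\varphi(i)-\sum_{p\in V}R_p\varphi(p)+d(z).$$

The function $L$ is affine in each argument and $Z$ is compact. By the minimax theorem, it suffices to find for each $\varphi\in\Phi$ some $z\in Z$ with $L(z,\varphi)\le(6+16\lambda)c(x)$.

For $X\subseteq V$, define its deficit and its outflow by

$$\mathrm{def}(X)=a(C\cap X)-b(I\cap X),\qquad \mathrm{out}(X)=\sum_{j\in C\cap X}\ \sum_{i\in F\setminus X}a_jx_{ij}.$$

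Take a partition from lemma 2. For a part $U$, let $U_t=\{p\in U:\varphi(p)>t\}$. Then

$$\sum_U\int_0^\infty\mathrm{def}(U_t)\,dt=\sum_{j\in C}a_j\varphi(j)-\sum_{i\in I}b_i\varphi(i). \tag{4}$$

In the corresponding sum for the outflow, the coefficient of $a_jx_{ij}$ is at most $d(i,j)$ if $i$ is in the part of $j$, and is $\varphi(j)$ otherwise. By lemma 2, we can therefore fix the partition so that

$$\sum_U\int_0^\infty\mathrm{out}(U_t)\,dt\le(3+8\lambda)\,c(x). \tag{5}$$

We define $z$ separately on each part $U$. If $\mathrm{def}(U_t)\le2\,\mathrm{out}(U_t)$ for all $t$, we put $z=0$ there. Otherwise, let $X$ be a set $U_t$ that maximizes $\mathrm{def}(X)-2\,\mathrm{out}(X)$, and let $r=\mathrm{def}(X)$. Apply (2) with

$$J=C\cap X,\qquad A=I\cap X,\qquad B=\{i\in S\cap X:b_i\ge r\}.$$

Together with the capacity constraints of the other facilities of $S\cap X$, this gives

$$\sum_{i\in S\cap X}\min\{b_i,r\}\,y_i\ \ge\ r-\mathrm{out}(X)\ \ge\ r/2.$$

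Let $p$ maximize $\varphi$ on $U$. We can choose numbers $0\le z_{pi}\le4\min\{b_i,r\}y_i$, $i\in S\cap X$, with sum $R_p=2r$. All other entries on $U$ are zero. Since the parts are disjoint, the resulting $z$ satisfies (3).

The diameter of $U$ is at most $\varphi(p)/2$. Hence this part contributes at most $-2r\varphi(p)+r\varphi(p)=-r\varphi(p)$ to the last two terms of $L$. By the choice of $X$,

$$\int_0^\infty\big(\mathrm{def}(U_t)-2\,\mathrm{out}(U_t)\big)\,dt\le r\varphi(p).$$

Summing over the parts and using (4) and (5) gives $L(z,\varphi)\le(6+16\lambda)c(x)$. **QED.**

The next lemma rounds the residual problem. It is a version of the bicriteria rounding of Abrams et al. [2], which is also used in [3]. We include a proof.

**Lemma 4 :** *Suppose that $0<w_i\le1$ and $0\le q_{pi}\le R_p$ satisfy $\sum_iw_iq_{pi}=R_p$ and $\sigma_i:=\sum_pq_{pi}\le b_i/4$, where $i$ ranges over a set of facilities. Let $g_i=f_i+\sum_pq_{pi}d(p,i)$ and $G=\sum_iw_ig_i$. Then these facilities can serve the amounts $R_p$ within their capacities, at opening and transportation cost at most $64G$.*

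**Proof :** Discard the points with $R_p=0$ and the facilities with $\sigma_i=0$. Scan the facilities in nondecreasing order of $\theta_i=g_i/\sigma_i$. Each point $p$ has a credit, initially 0, and is *active* while its credit is less than $R_p$.

When $i$ is scanned, let $\sigma_i'$ be the sum of $q_{pi}$ over the active points.

- If $\sigma_i'\ge\sigma_i/5$, open $i$ and put $t_{pi}=2q_{pi}$ for each active $p$.
- Otherwise, leave $i$ closed and put $t_{pi}=2w_iq_{pi}$ for each active $p$.

Put $t_{pi}=0$ for inactive $p$. Then add $t_{pi}$ to the credit of $p$.

An active point gains at least $2w_iq_{pi}$ at each step. So every point becomes inactive, with a final credit between $R_p$ and $3R_p$. If $p$ is active when $i$ is scanned, the earlier facilities account for less than half of $\sum_kw_kq_{pk}=R_p$. Hence $\theta_iR_p/2\le G_p$, where $G_p=\sum_kw_kq_{pk}\theta_k$. Since $\sum_pG_p=G$,

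$$\sum_{i\text{ open}}g_i\le5\sum_{i\text{ open}}\theta_i\sigma_i'=\frac52\sum_p\sum_{i\text{ open}}\theta_it_{pi}\le15G.$$

To route the demand, treat the points in the reverse of the order in which they became inactive. A point $p$ forwards its own amount and everything it has received, in proportion to the numbers $t_{pi}$. An open facility keeps what it receives. A closed facility $i$ passes it on to the points $p'$ that were inactive when $i$ was scanned, in proportion to $q_{p'i}$. These points are treated later than $p$.

We show by induction that each $p$ forwards at most $2R_p$, and thus sends at most $2t_{pi}$ to $i$. Suppose this holds for the points treated before $p'$. A closed facility $i$ then passes to $p'$ at most

$$4w_i\sigma_i'\,\frac{q_{p'i}}{\sigma_i-\sigma_i'}\le w_iq_{p'i}.$$

So $p'$ receives at most $R_{p'}$, which completes the induction.

An open facility receives at most $4\sigma_i\le b_i$, and its opening and traffic cost at most $4g_i$. The traffic through a closed facility costs at most $4w_ig_i$. The total is at most $60G+4G$, and shortcutting the routes does not increase it. **QED.**

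**Theorem 1 :** *Every $(x,y)\in P$ that satisfies the inequalities (2), and in particular every point of $P^1$, satisfies*

$$\mathrm{OPT}\le1024\,\big(f(y)+(1+\lambda)\,c(x)\big).$$

**Proof :** Take $z$ from lemma 3. Open $I$ at cost at most $16\sum_{i\in I}f_iy_i$, and transport the demand at cost $T(z)$. At most $R_p$ remains unserved at each point $p$.

For $i\in S$ with $y_i>0$, put $w_i=16y_i$ and $q_{pi}=z_{pi}/w_i$. By (3), lemma 4 applies with $G=16\sum_{i\in S}f_iy_i+d(z)$. The total cost is at most $1024f(y)+64(6+16\lambda)c(x)$. **QED.**

**Corollary 1 :** *The gap of $P^1$ is $O(\log n)$ on $n$ locations and $O(\sqrt k)$ in $k$-dimensional Euclidean space. It is $O(1)$ for bounded doubling dimension, for planar graphs, and for graphs excluding a fixed minor.*

## 3. A Matching Lower Bound for Repeated Rounds

To show that the logarithm is necessary, we use an online matching lemma. It is due in substance to Feldman, Friedman and Pippenger [15]. We write $\Gamma(X)$ for the set of vertices adjacent to some vertex of $X$.

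**Lemma 5 :** *Let $K$ be a positive integer. Suppose that in a bipartite graph of requests and servers, $|\Gamma(X)|\ge2|X|$ for every set $X$ of at most $2K$ requests. Then any $K$ distinct requests, arriving one at a time, can be matched on arrival to distinct adjacent servers.*

**Proof :** Let $M$ be the set of servers used so far. We maintain

$$e(X):=|\Gamma(X)\setminus M|-|X|\ge0$$

for all sets $X$ of at most $2K$ unserved requests. Call such a set tight if $e(X)=0$. A tight set has size at most $|M|\le K$. Since $e$ is submodular, the union of two tight sets is tight, so there is a largest tight set $X^*$.

When a request $v$ arrives, Hall's theorem gives a matching of $X^*\cup\{v\}$ to unused servers. Give $v$ its server in this matching. The unused neighbors of a tight set not containing $v$ are all matched to that set, so it loses none of them. Every other set loses at most one. Hence the condition is preserved. **QED.**

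**Theorem 2 :** *For all large $n$, there is an instance on $n$ locations, with unit demands and equal capacities, for which $P^t$ has gap $\Omega(\log n)$ for every $t\le n^{1/3}$.*

**Proof :** There are constants $D$ and $c_0>0$ such that, for all large $n$, some connected $n$-vertex graph has maximum degree at most $D$ and satisfies $|\Gamma(X)|\ge4|X|$ whenever $|X|\le c_0n$. A fixed power of a bounded-degree expander has these properties (see [17]). We use its shortest-path metric. Put

$$\eta=n^{-1/4},\qquad \rho=\lfloor n^{1/3}\rfloor,\qquad \delta=\eta/(2\rho),\qquad b=\lceil D+6/\eta\rceil.$$

Each vertex $v$ has $b+1$ unit clients and two facilities of capacity $b$. One facility is free, and the other costs $1/\eta$. We keep the free ones open and write $y_v$ for the variable of the costly one.

*The optimum.* Let $O$ be the set of vertices whose costly facility is open in a feasible solution. It is nonempty. The dual solution $\varphi(v)=d(v,O)$ shows that transportation costs at least $\sum_vd(v,O)$. If $|O|\ge n^{7/8}$, the opening cost is at least $n^{9/8}$. Otherwise, by the degree bound, at least half of the vertices are at distance $\Omega(\log n)$ from $O$. Thus $\mathrm{OPT}=\Omega(n\log n)$.

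*A family of points of $P$.* We will declare vertices *fixed*, one at a time. A vertex receives two of its neighbors as *partners* when it is fixed, and no vertex is a partner twice. We choose the partners by lemma 5, with two requests per vertex and $K=\lfloor c_0n/2\rfloor$. This is possible because at most $\rho/\delta=O(n^{11/12})$ vertices will be fixed.

A *state of level $t$*, where $0\le t\le\rho$, has at most $t/\delta$ fixed vertices and numbers $y_v,\mu_v$ as follows.

- If $v$ is not fixed, then $|y_v-\eta|\le t\delta$ and $\mu_v=1$.
- If $v$ is fixed, then either $y_v=\mu_v=0$, or $y_v=1$ and $0\le\mu_v\le2/\eta$.

A state determines an assignment $x$, shared equally among the clients of each vertex. The clients at $w$ send $2\mu_w$ units to the costly facility at $w$. To the free facility at a neighbor $v$, they send $\mu_v$ units if $w$ is a partner of $v$, and one unit otherwise. The rest goes to the free facility at $w$, and is nonnegative by the choice of $b$.

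The free facility at $v$ receives $\deg(v)+2(\mu_v-1)$ units from the neighbors of $v$. Its load is therefore $b-\mu_u$ if $v$ is a partner of $u$, and $b-1$ if $v$ is not a partner. The load of the costly facility satisfies $2\mu_v\le by_v$, which also gives $x_{ij}\le y_i$ there. So every state defines a point of $P$.

*Survival.* We show by downward induction that the points of level $t$ lie in $P^{\rho-t}$, where $P^0=P$. Let $t<\rho$, and suppose that a point of level $t$ satisfies $\pi_0<\pi y<\pi_0+1$. It suffices to write it as a convex combination of points of level $t+1$ outside this open strip.

If $\pi_v\ne0$ for at least $1/\delta$ unfixed vertices, replace $y_v$ by $y_v\pm\delta\,\mathrm{sign}(\pi_v)$ on all unfixed vertices. The two resulting points have level $t+1$ and average to the given point. Each changes $\pi y$ by at least 1.

Otherwise, fix the unfixed vertices with $\pi_v\neq0$ in turn. Replace $(y_v,\mu_v)=(y_v,1)$ by $(1,1/y_v)$ with weight $y_v$, and by $(0,0)$ with weight $1-y_v$. Since $x$ is affine in $\mu_v$, this is a convex decomposition. The final points have level $t+1$ and integral $\pi y$.

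The point of level 0 therefore lies in $P^\rho$. Its cost is at most $(D+1)n$. **QED.**

Theorems 1 and 2 show that the worst-case gap is $\Theta(\log n)$ after any number of rounds from 1 to $n^{1/3}$. In particular, these rounds do not imply the flow conditions of [3].

## 4. A Lower Bound for Arbitrary Linear Relaxations

A *linear relaxation of size $s$* is a polyhedron $Q$, given by $s$ inequalities and any number of equations and variables, with an affine map to the $(x,y)$ space. We require only that the image contain every feasible solution with binary $x$. The polyhedron may depend in any way on the demands and capacities, but not on $f$ and $d$. Some such restriction is necessary, since otherwise the one inequality $f(y)+c(x)\ge\mathrm{OPT}$ would close the gap.

The proof starts from the factorization argument of Yannakakis [26]. We hide a small configuration among many random blocks, as Rothvoss [25] and Braun and Pokutta [7] did for matchings, and we use the cut-and-paste identity of Bar-Yossef et al. [6]. An orthogonal decomposition then shows that a small relaxation must attach nearly the same price to an unused unit of capacity in very different solutions.

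Fix an integer $b\ge2$. All facilities have capacity $b$ and all clients have demand 1. There are three kinds of *items*.

- A *slot* is a facility with $b-1$ private clients, which are always located with it.
- A *depot* is a facility without private clients.
- A *mover* is a client that is not private.

A *placement* $\alpha$ puts every item at one of two locations, left and right, at distance 1. The left must have exactly one more mover than it has slots. Depots on the left cost 1 and all other facilities are free.

Take (2) with $J,A,B$ the clients, slots and depots on the left. Then $r=1$, and the left-hand side is at most the objective. Hence $\mathrm{OPT}\ge1$ for every placement.

An *allocation* $\beta$ assigns the movers so that each slot gets at most one and each depot gets 0 or $b$. Private clients go to their own slot. All slots and all used depots are open. The cost of $\beta$ under $\alpha$, written $\mathrm{cost}(\alpha,\beta)$, is the number of movers assigned across plus the number of used depots on the left.

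Put $\varepsilon=2/b$. Suppose that a linear relaxation of size $s$ gives a bound of at least $\varepsilon$ for every placement. Choose a point of $Q$ over each allocation. Farkas' lemma gives nonnegative functions $g_t,h_t$ with

$$\mathrm{cost}(\alpha,\beta)-\varepsilon=\sum_{t=0}^sg_t(\alpha)h_t(\beta), \tag{6}$$

where $h_0=1$ and $h_1,\dots,h_s$ are the slacks at these points.

We now arrange the items, using two integer parameters $k\ge2$ and $m\ge1$. A *defect* is one of the following configurations. Its weight is the number of its movers on the left minus the number of its slots on the left.

| Defect | Configuration | Weight | Cost |
|---|---|---|---|
| crossing | a left mover in a right slot | $1$ | $1$ |
| hole | a left slot with no mover | $-1$ | $0$ |
| opening | a left depot holding $b$ left movers | $b$ | $1$ |

The *foreground* consists of the items of $3k$ crossings, $(b+1)k$ holes and $k$ openings, all disjoint. It also contains a separate *home slot* for each of their movers, and four spare slots.

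A *switch* is a set of items with two states, of one of the following six types. Its movers are assigned within the set, and its facilities receive no other movers.

1. A mover in a slot, both on the left or both on the right.
2. A group of $b$ copies of type 1, all in the same state.
3. An unused depot, on the left or on the right.
4. A mover and two slots, all on the right, with the mover in one slot or the other.
5. A group of $b$ copies of type 4, all in the same state.
6. A depot, $b$ slots and $b$ movers, all on the right, with the movers all in the depot or each in its designated slot.

Every switch has weight 0 and cost 0 in both states. Types 1-3 change only the placement, and types 4-6 change only the allocation. The *background* consists of $m$ switches of each type, and any number of further unused depots on the right.

Let $(\alpha,\beta)$ be a placement and an allocation of the foreground. Extend them to $(\hat\alpha,\hat\beta)$ by giving the background switches independent uniform states. Let $\tau$ be a relabeling of all items, which permutes the movers, the slots and the depots separately. Define a vector with coordinates $(\tau,t)$ by

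$$v(\alpha,\beta)_{\tau,t}=\sqrt{E\,g_t(\tau\hat\alpha)\cdot E\,h_t(\tau\hat\beta)},$$

where the expectations are over the background. Inner products are averaged over $\tau$ and summed over $t$. Since $\hat\alpha$ and $\hat\beta$ are independent, (6) gives

$$\|v(\alpha,\beta)\|^2=\mathrm{cost}(\alpha,\beta)-\varepsilon. \tag{7}$$

The definition also gives the cut-and-paste identity

$$\langle v(\alpha,\beta),v(\alpha',\beta')\rangle=\langle v(\alpha,\beta'),v(\alpha',\beta)\rangle. \tag{8}$$

Put $\delta=\sqrt{\ln(s+1)/m}$. All implied constants below are absolute.

**Lemma 6 :** *If two foreground pairs of cost at most 3 differ only in the state of one switch, then their vectors are at distance at most $\sqrt{12}\,\delta$.*

**Proof :** Let $M\le3$ be their common cost minus $\varepsilon$. By (7), we may assume $M>0$. Number the given switch 0 and the background switches of its type $1,\dots,m$. Give all of them independent uniform states $\zeta_0,\dots,\zeta_m$, and keep the rest of the background random.

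Fix $\tau$. By (6), we can draw an index $t$ with conditional probability $g_t(\tau\hat\alpha)h_t(\tau\hat\beta)/M$. Let $p_{i,e}$ be the distribution of $t$ given $\zeta_i=e$. Since the states are independent, their mutual informations with $t$ satisfy

$$\sum_{i=0}^mI(\zeta_i;t)\le\ln(s+1).$$

Relative entropy satisfies $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$. Applying this to $p_{i,0}$ and $p_{i,1}$, with $q$ their average, gives

$$\|\sqrt{p_{i,0}}-\sqrt{p_{i,1}}\|_2^2\le4I(\zeta_i;t).$$

Composing $\tau$ with the relabeling that exchanges switches 0 and $i$ exchanges their roles. So the left-hand side, averaged over $\tau$, is the same for all $i$, and is at most $4\ln(s+1)/(m+1)$. For $i=0$, this average is the squared distance in the statement divided by $M$. **QED.**

A *core* is a set of foreground defects of one of two forms:

- $j+1$ crossings and $j$ holes, where $j\in\{0,1,2\}$;
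- one opening and $b-1$ holes.

Every core $H$ has weight 1. It defines a foreground pair in which its defects are present, all other items are on the right, and all other movers are in their home slots. Let $v_H$ be the vector of this pair. Because we average over all relabelings, $\langle v_H,v_{H'}\rangle$ is unchanged when defects of the same kind are permuted.

**Lemma 7 :** *Let $W,K_1,K_2,K_3,K_4$ be disjoint sets of defects. Suppose that $W$ has weight $-1$, $0$ or $1$, and that each $H_i=W\cup K_i$ is a core. Then*

$$\langle v_{H_1},v_{H_2}\rangle=\langle v_{H_3},v_{H_4}\rangle+O(\delta).$$

**Proof :** All $K_i$ have the same weight $w\in\{0,1,2\}$. Choose disjoint sets $Y,Y'$ of $w$ spare slots each.

Let $\alpha$ put on the left the slots $Y$ and the left items of the defects in $W,K_1,K_3$. Let $\alpha'$ do the same with $Y'$ and $W,K_2,K_4$. All other items are on the right. Both are placements, since $(1-w)+2w-w=1$.

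To *absorb $K_i$ with $Y$* means to assign the movers of $K_i$ bijectively to the holes of $K_i$ and the slots of $Y$. The numbers agree because $K_i$ has weight $w$. Define two allocations, leaving all other movers at home.

- $\beta$ allocates $W,K_1,K_4$ as in the table, absorbs $K_3$ with $Y$, and absorbs $K_2$ with $Y'$.
- $\beta'$ allocates $W,K_2,K_3$ as in the table, absorbs $K_1$ with $Y$, and absorbs $K_4$ with $Y'$.

Consider $(\alpha,\beta)$. Outside $H_1$, the only items on the left are the movers of $K_3$ with the slots they occupy, and possibly an unused depot. The set $K_3$ has either at most three movers and no depot, or $b$ movers and one depot. So at most three switches of types 1-3 move these items to the right.

After that, at most three switches of types 4-6 for each of $K_2,K_3,K_4$ send their movers home. We have reached the pair defined by $H_1$. By lemma 6, $v(\alpha,\beta)$ is within $O(\delta)$ of $v_{H_1}$.

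In the same way, $v(\alpha',\beta')$, $v(\alpha,\beta')$ and $v(\alpha',\beta)$ are within $O(\delta)$ of $v_{H_2}$, $v_{H_3}$ and $v_{H_4}$, respectively. All these vectors have norm at most $\sqrt3$, so (8) gives the result. **QED.**

**Theorem 3 :** *There are constants $c_1,c_2>0$ with the following property. For all integers $b\ge2$ and $N\ge c_1b^3$, there is a feasible system of $N$ facilities of capacity $b$ and at most $bN$ unit clients for which every linear relaxation with gap at most $b/2$ has size at least*

$$\exp(c_2N/b^3)-1.$$

*This holds even if the relaxation is only required to give a bound of at least $2/b$ for the costs defined by placements.*

**Proof :** Since $\mathrm{OPT}\ge1$ for every placement, it suffices to prove the last statement. We write $\approx$ for equality up to $O(\delta+b/k)$.

Consider one form of core, with $\ell$ defects, and reserve $k$ defects of the required kind for each of its $\ell$ positions. A uniform vector $\xi\in\{1,\dots,k\}^\ell$ then selects a core $H(\xi)$.

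We apply the Hoeffding decomposition (see [13]) to each coordinate of $v_{H(\xi)}$. It writes this vector as a sum of orthogonal terms indexed by the sets $T$ of positions, where conditioning on $\xi_W$ retains exactly the terms with $T\subseteq W$. If $\gamma_T\ge0$ is the mean squared norm of term $T$, then

$$\kappa(W):=\sum_{T\subseteq W}\gamma_T=E\,\langle v_{H(\xi)},v_{H(\xi')}\rangle,$$

where $\xi'$ agrees with $\xi$ on $W$ and is independent of it elsewhere. A further agreement has probability at most $\ell/k$. Hence

$$\kappa(W)\approx\langle v_H,v_{H'}\rangle \tag{9}$$

for two cores of this form that share exactly their defects in the positions $W$.

First take three crossings and two holes, and let $\Omega$ be the set of five positions. Suppose that $W\subseteq\Omega$ has weight 1. Lemma 7 with $K_3=K_4=\emptyset$, together with (7) and (9), gives

$$\kappa(W)\approx(\text{number of crossings in }W)-\varepsilon. \tag{10}$$

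Any two positions can be put into two disjoint pairs $E,E'$, one into each, where each pair consists of a crossing and a hole. By (10), the sum of $\gamma_T$ over the sets $T$ meeting both pairs is

$$\kappa(\Omega)-\kappa(\Omega\setminus E)-\kappa(\Omega\setminus E')+\kappa(\Omega\setminus(E\cup E'))\approx3-2-2+1=0.$$

The terms are nonnegative, so $\gamma_T\approx0$ whenever $|T|\ge2$. For two crossing positions $i,j$ and a hole position $h$, (10) now gives

$$\gamma_\emptyset+\gamma_i\approx1-\varepsilon,\qquad\gamma_\emptyset+\gamma_j\approx1-\varepsilon,\qquad\gamma_\emptyset+\gamma_i+\gamma_j+\gamma_h\approx2-\varepsilon.$$

Subtracting the first two relations from the third yields $\gamma_h\approx\varepsilon+\gamma_\emptyset$. Therefore

$$\gamma_h\ge\varepsilon-O(\delta+b/k). \tag{11}$$

Next take one opening and $b-1$ holes, and write $\kappa',\gamma'$ for the corresponding quantities. Apply lemma 7 with $H_1,H_2$ of the previous form and $H_3,H_4$ of this form, first with no common defect and then with one common hole. By (9),

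$$\kappa'(\emptyset)\approx\kappa(\emptyset),\qquad\kappa'(\{h'\})\approx\kappa(\{h\})$$

for every hole position $h'$. Thus $\gamma'_{h'}\approx\gamma_h$. A core of this form costs 1, so (7) and (11) give

$$1-\varepsilon=\sum_T\gamma'_T\ \ge\ (b-1)\big(\varepsilon-O(\delta+b/k)\big).$$

Since $b\varepsilon=2$, it follows that $\delta+b/k\ge c_3/b$ for an absolute constant $c_3\in(0,1)$.

Choose $k=\lceil2b^2/c_3\rceil$, so that $\delta\ge c_3/(2b)$. The foreground has $O(b^3)$ facilities, which is at most $N/2$ if $c_1$ is large. One switch of each type uses $4b+5\le7b$ facilities in total. We can therefore take $m=\lfloor N/(14b)\rfloor$ and add unused depots to reach $N$ facilities. Then

$$\ln(s+1)=m\delta^2=\Omega(N/b^3).$$

The system is feasible, so it has at most $bN$ clients. **QED.**

Taking $b$ to be a large constant, or a small multiple of $(N/\log N)^{1/3}$, gives the following corollary.

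**Corollary 2 :** *For CFL with $N$ facilities, cost-independent linear relaxations with a constant gap need size $2^{\Omega(N)}$, and those of polynomial size have worst-case gap $\Omega((N/\log N)^{1/3})$. Both statements hold for equal capacities, unit demands, two locations and opening costs in $\{0,1\}$.*

The exponent of the first bound is optimal up to a constant factor, since the disjunction over all binary $y$ gives an exact formulation of size $2^N$ times a polynomial.

Theorem 3 also applies to the C-G inequalities themselves. Treat $x$ as binary, and take $J,A,B$ from a placement. The constraints (1) imply

$$\sum_{i\notin A\cup B}\sum_{j\in J}x_{ij}+b\,y(B)\ge1.$$

Dividing by $b$ and rounding up gives (2) with $r=1$. So a single rank-1 C-G inequality proves the bound 1 for each placement.

**Corollary 3 :** *For the systems of theorem 3 with binary $x$, every linear relaxation that always gives at least $2/b$ times the bound of the rank-1 C-G closure of (1) has size at least $\exp(c_2N/b^3)-1$.*

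This differs sharply from packing problems, where Eisenbrand et al. [14] approximate the C-G closure within any fixed factor greater than 1 by an LP of polynomial size.

## 5. Concluding Remarks

We have determined the worst-case strength of split cuts for metric capacitated facility location. One round gives a gap of $\Theta(\log n)$ in general and a constant gap in the plane. No cost-independent LP of polynomial size comes close to this guarantee, even on two locations.

Several questions remain. The constants in theorem 1 have not been optimized, and we have not given a separation algorithm for (2). Theorem 2 concerns disjunctions on $y$ only, so it does not exclude a constant gap from disjunctions that also involve binary assignment variables. Finally, theorem 3 concerns linear relaxations, and we do not know whether it extends to semidefinite ones.

## References

- [1] Aardal, K., Y. Pochet, and L.A. Wolsey, "Capacitated Facility Location: Valid Inequalities and Facets," *Mathematics of Operations Research*, Vol.20(1995).
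- [2] Abrams, Z., A. Meyerson, K. Munagala, and S. Plotkin, "On the Integrality Gap of Capacitated Facility Location," Technical Report CMU-CS-02-199, 2002.
- [3] An, H.-C., M. Singh, and O. Svensson, "LP-Based Algorithms for Capacitated Facility Location," *SIAM Journal on Computing*, Vol.46(2017).
- [4] Bansal, M., N. Garg, and N. Gupta, "A 5-Approximation for Capacitated Facility Location," *Proceedings of ESA*, 2012.
- [5] Bartal, Y., "Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications," *Proceedings of FOCS*, 1996.
- [6] Bar-Yossef, Z., T.S. Jayram, R. Kumar, and D. Sivakumar, "An Information Statistics Approach to Data Stream and Communication Complexity," *Journal of Computer and System Sciences*, Vol.68(2004).
- [7] Braun, G. and S. Pokutta, "The Matching Polytope Does Not Admit Fully-Polynomial Size Relaxation Schemes," *Proceedings of SODA*, 2015.
- [8] Carnes, T. and D.B. Shmoys, "Primal-Dual Schema for Capacitated Covering Problems," *Mathematical Programming*, Vol.153(2015).
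- [9] Carr, R.D., L.K. Fleischer, V.J. Leung, and C.A. Phillips, "Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems," *Proceedings of SODA*, 2000.
- [10] Charikar, M., C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a Finite Metric by a Small Number of Tree Metrics," *Proceedings of FOCS*, 1998.
- [11] Cook, W., R. Kannan, and A. Schrijver, "Chvátal Closures for Mixed Integer Programming Problems," *Mathematical Programming*, Vol.47(1990).
- [12] Dash, S., O. Günlük, and A. Lodi, "MIR Closures of Polyhedral Sets," *Mathematical Programming*, Vol.121(2010).
- [13] Efron, B. and C. Stein, "The Jackknife Estimate of Variance," *Annals of Statistics*, Vol.9(1981).
- [14] Eisenbrand, F., S. Fiorini, L. Rohwedder, and J. Wei, "Polyhedral Extended Formulations That Approximate the Gomory Closure for Packing Problems," arXiv:2607.09222, 2026.
- [15] Feldman, P., J. Friedman, and N. Pippenger, "Wide-Sense Nonblocking Networks," *SIAM Journal on Discrete Mathematics*, Vol.1(1988).
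- [16] Gupta, A., R. Krauthgamer, and J.R. Lee, "Bounded Geometries, Fractals, and Low-Distortion Embeddings," *Proceedings of FOCS*, 2003.
- [17] Hoory, S., N. Linial, and A. Wigderson, "Expander Graphs and Their Applications," *Bulletin of the American Mathematical Society*, Vol.43(2006).
- [18] Kao, M.-J., "On the Integrality Gap of MFN Relaxation for the Capacitated Facility Location Problem," *Proceedings of SODA*, 2023.
- [19] Klein, P., S. Plotkin, and S. Rao, "Excluded Minors, Network Decomposition, and Multicommodity Flow," *Proceedings of STOC*, 1993.
- [20] Kolliopoulos, S.G. and Y. Moysoglou, "Integrality Gaps for Strengthened Linear Relaxations of Capacitated Facility Location," *Mathematical Programming*, Vol.158(2016).
- [21] Kolliopoulos, S.G. and Y. Moysoglou, "Extended Formulation Lower Bounds via Hypergraph Coloring?," *Proceedings of STACS*, 2015.
- [22] Lee, J.R. and A. Naor, "Extending Lipschitz Functions via Random Metric Partitions," *Inventiones Mathematicae*, Vol.160(2005).
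- [23] Maggiorano, G., S. Gualandi, P. Avella, and M. Mele, "Enhancing the Separation of Rank-1 Chvátal-Gomory Cuts from Knapsack Sets," Optimization Online, 2026.
- [24] Park, K. and K. Lee, "On the Separation of the Rank-1 Chvatal-Gomory Inequalities for the Fixed-Charge 0-1 Knapsack Problem," *Journal of the Korean OR/MS Society*, 2011.
- [25] Rothvoss, T., "The Matching Polytope Has Exponential Extension Complexity," *Journal of the ACM*, Vol.64(2017).
- [26] Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, Vol.43(1991).
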